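# A Short Convergence Proof for a Regularization Method for Stochastic Mathematical Programs with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of a theorem of Lin and Fukushima on a regularization method for stochastic mathematical programs with linear complementarity constraints and finitely many scenarios. An accumulation point of the method yields an S-stationary point, provided that one scalar dual variable per scenario stays bounded and the deterministic constraints satisfy the Mangasarian-Fromovitz constraint qualification at that point. A change of variables writes each regularized recourse function as the maximum of a polynomial over a fixed box, and the theorem follows by passing to the limit in this maximization. The additional assumption that the regularized recourse values are bounded is not needed.

**Key Words.** stochastic mathematical program with equilibrium constraints, regularization, S-stationarity, Danskin's theorem.

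**AMS Subject classification.** 90C30, 90C33

## 1 Introduction

Mathematical programs with equilibrium constraints (MPECs) model decisions that must respect an equilibrium [8]. When the data are random, the lower-level decision may be taken after the random event is observed [9], or before it [4, 5]. This paper concerns the second, here-and-now, model with $L$ scenarios:

$$
\begin{array}{ll}
\text{minimize} & f(x,y)+\sum_{\ell=1}^L p_\ell\, d^Tz_\ell\\
\text{subject to} & g(x,y)\le 0,\quad h(x,y)=0,\\
& z_\ell\ge0,\quad 0\le y\perp w_\ell(x,y)+z_\ell\ge 0,\qquad \ell=1,\dots,L,
\end{array}
\tag{1.1}
$$

where $w_\ell(x,y):=N_\ell x+M_\ell y+q_\ell\in\Re^m$. The functions $f$, $g$ and $h$ are continuously differentiable on $\Re^{n+m}$, with values in $\Re$, $\Re^{s_1}$ and $\Re^{s_2}$. The probabilities $p_\ell$ and the components of $d\in\Re^m$ are positive, and $z_\ell$ is the recourse variable of scenario $\ell$.

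Penalty approaches to problems of this type appear in [4, 5]. In [6, 7], Lin and Fukushima instead regularized the duals of the recourse problems. Their main result [6, Theorem 3.2] gives S-stationarity of an accumulation point under three assumptions: the regularized recourse values are bounded, certain scalars $t_\ell^k$ are bounded, and the deterministic constraints satisfy the Mangasarian-Fromovitz constraint qualification (MFCQ) at that point. Their proof, the only earlier one we know of, obtains feasibility from a characterization proved in [5]. It then introduces three families of multipliers for the dual recourse problems and determines which of their constraints are eventually active.

We prove the theorem from the last two assumptions alone. The constraints of a dual recourse problem confine its vector variable to a box that moves with $y$, and we rescale this box to the unit cube. The feasible set is then fixed, so the gradient is found by differentiating under the maximum, and a limit of maximizers is a maximizer. The limiting objective is linear on the cube, so the required signs can be read off directly. The proof uses no multipliers or active sets for the recourse problems and no result from [5].

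Fixing a moving feasible set by a change of variables is a standard device, and differentiation under the maximum is due to Danskin [2]. As in [6], we use the usual normalization argument under the MFCQ, and our final multipliers are adapted from those given there. Our comparison is with the report [6], whose gradient formula lacks a term (see Remark 3.1). We have not checked the full text of the journal version [7]. It also cites the sensitivity theory of [1, 3] and, as we recall, includes that term, so we claim no priority for the correction.

We write $a[i]$ for the $i$th component of a vector $a$, $a\circ b$ for the componentwise product, and $e$ for the vector of ones. The relation $a\perp b$ means $a^Tb=0$, and $\nabla F$ is the transposed Jacobian of $F$.

## 2 Preliminaries and the Regularization Method

Giving each scenario its own copy $y_\ell$ of $y$ turns (1.1) into an ordinary MPEC:

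$$
\begin{array}{ll}
\text{minimize} & f(x,y)+\sum_{\ell=1}^L p_\ell\, d^Tz_\ell\\
\text{subject to} & g(x,y)\le 0,\quad h(x,y)=0,\quad y_\ell-y=0,\\
& z_\ell\ge0,\quad 0\le y_\ell\perp w_\ell(x,y_\ell)+z_\ell\ge 0,\qquad \ell=1,\dots,L.
\end{array}
\tag{2.1}
$$

We identify the feasible points of (1.1) and (2.1) through $y_\ell=y$. The following is strong stationarity [10] for (2.1), that is, [6, Definition 2.2] written scenario by scenario.

**Definition 2.1** Let $(x^*,y^*,z_1^*,\dots,z_L^*)$ be feasible, and put $s_\ell^*:=w_\ell(x^*,y^*)+z_\ell^*$. The point is *S-stationary* if there are vectors $\lambda,\mu,\nu_\ell,\alpha_\ell,\beta_\ell,\gamma_\ell$ such that, for all $\ell$ and $i$,

$$\nabla f(x^*,y^*)+\nabla g(x^*,y^*)\lambda+\nabla h(x^*,y^*)\mu=\sum_{\ell=1}^L\begin{pmatrix}N_\ell^T\gamma_\ell\\ \nu_\ell\end{pmatrix},\tag{2.2}$$

$$\nu_\ell=\beta_\ell+M_\ell^T\gamma_\ell,\qquad \alpha_\ell+\gamma_\ell=p_\ell d,\tag{2.3}$$

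$$0\le\lambda\perp g(x^*,y^*),\tag{2.4}$$

$$0\le\alpha_\ell\perp z_\ell^*,\tag{2.5}$$

$$y^*[i]>0\ \Rightarrow\ \beta_\ell[i]=0,\tag{2.6}$$

$$s_\ell^*[i]>0\ \Rightarrow\ \gamma_\ell[i]=0,\tag{2.7}$$

$$y^*[i]=s_\ell^*[i]=0\ \Rightarrow\ \beta_\ell[i]\ge0,\ \gamma_\ell[i]\ge0.\tag{2.8}$$

We now describe the method of [6]. For $\epsilon>0$, let $Q_\ell^\epsilon(x,y)$ be the optimal value of the following problem in $(u,t)\in\Re^m\times\Re$:

$$
\begin{array}{ll}
\text{maximize} & -(u+ty)^Tw_\ell(x,y)-\frac{\epsilon}{2}\left(t^2+\|u\|^2\right)\\
\text{subject to} & 0\le u\le d-ty,\quad t\le0.
\end{array}
\tag{2.9}
$$

The objective is strongly concave and the feasible set is a polyhedron containing the origin, so (2.9) has exactly one solution. The regularized problem is

$$
\begin{array}{ll}
\text{minimize} & f(x,y)+\sum_{\ell=1}^Lp_\ell Q_\ell^\epsilon(x,y)\\
\text{subject to} & g(x,y)\le0,\quad h(x,y)=0,\quad y\ge0.
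\end{array}
\tag{2.10}
$$

Lemma 2.2 below shows that its objective is differentiable at every feasible point. A feasible point $(x,y)$ is *stationary* if there is a multiplier $(\lambda,\mu,c)$ with

$$\nabla f(x,y)+\sum_{\ell=1}^Lp_\ell\nabla Q_\ell^\epsilon(x,y)+\nabla g(x,y)\lambda+\nabla h(x,y)\mu-\begin{pmatrix}0\\c\end{pmatrix}=0,\tag{2.11}$$

$$0\le\lambda\perp g(x,y),\qquad 0\le c\perp y.\tag{2.12}$$

We use the MFCQ for the constraints of (2.10) in its standard dual form: no nonzero $(\lambda,\mu,c)$ satisfying (2.12) makes the last three terms of (2.11) sum to zero.

**Algorithm RA** [6]: For positive parameters $\epsilon_k$ decreasing to $0$, compute a stationary point $(x^k,y^k)$ of (2.10) with $\epsilon=\epsilon_k$.

Our tool is the following elementary case of Danskin's theorem [2].

**Lemma 2.1** *Let $U$ be open and $A$ compact, both in Euclidean spaces, and let $\phi(v,a)$ be a polynomial. Suppose that $\phi(v,\cdot)$ has a unique maximizer $a(v)$ over $A$ for each $v\in U$. Then $V(v):=\max_{a\in A}\phi(v,a)$ is differentiable on $U$, and $\nabla V(v)=\nabla_v\phi(v,a(v))$.*

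**Proof:** Compactness and uniqueness give $a(v')\to a(v)$ as $v'\to v$. Also,

$$\phi(v',a(v))-\phi(v,a(v))\le V(v')-V(v)\le\phi(v',a(v'))-\phi(v,a(v')).$$

By the mean value theorem, both bounds equal $\nabla_v\phi(v,a(v))^T(v'-v)+o(\|v'-v\|)$. ∎

Substitute $u=\theta\circ(d-ty)$ in the objective of (2.9). The result is the polynomial

$$\Phi_\ell(x,y,\theta,t,\epsilon):=-\big(\theta\circ d+t(e-\theta)\circ y\big)^Tw_\ell(x,y)-\frac\epsilon2\left(t^2+\|\theta\circ(d-ty)\|^2\right),\tag{2.13}$$

and we let $(\theta,t)$ range over the fixed set $K:=[0,1]^m\times(-\infty,0]$.

**Lemma 2.2** *Let $\epsilon>0$ and $\bar y\ge0$. Let $(\bar u,\bar t)$ solve (2.9) at $(\bar x,\bar y)$, and put $\bar\theta[i]:=\bar u[i]/(d-\bar t\bar y)[i]$. Then $(\bar\theta,\bar t)$ maximizes $\Phi_\ell(\bar x,\bar y,\cdot,\cdot,\epsilon)$ over $K$, with maximum value $Q_\ell^\epsilon(\bar x,\bar y)$. Moreover, $Q_\ell^\epsilon$ is differentiable at $(\bar x,\bar y)$, and*

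$$\nabla Q_\ell^\epsilon(\bar x,\bar y)=\nabla_{(x,y)}\Phi_\ell(\bar x,\bar y,\bar\theta,\bar t,\epsilon).$$

**Proof:** Whenever $d-ty>0$, the substitution maps $[0,1]^m$ bijectively onto $\{u\mid 0\le u\le d-ty\}$. Since $d-t\bar y\ge d>0$ for all $t\le0$, the first assertion follows.

On a bounded open neighborhood $U$ of $(\bar x,\bar y)$, the objective of (2.9) is at most $C\|(u,t)\|-\frac\epsilon2\|(u,t)\|^2$ for some constant $C>0$. The origin is feasible with value $0$, so the optimal $t$ lies in $[-T,0]$, where $T:=2C/\epsilon$. Shrink $U$ so that $d-ty>0$ for all $(x,y)\in U$ and $t\in[-T,0]$. Then, throughout $U$, the function $Q_\ell^\epsilon$ is the maximum of $\Phi_\ell$ over $[0,1]^m\times[-T,0]$, and the maximizer is unique. Apply Lemma 2.1. ∎

## 3 Convergence Analysis

Let $\{(x^k,y^k)\}$ be generated by Algorithm RA. Let $(u_\ell^k,t_\ell^k)$ solve (2.9) at $(x^k,y^k)$ with $\epsilon=\epsilon_k$, and let $\theta_\ell^k\in[0,1]^m$ be the corresponding vector from Lemma 2.2. For an accumulation point $(x^*,y^*)$, put

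$$w_\ell^*:=w_\ell(x^*,y^*),\qquad z_\ell^*:=\max(-w_\ell^*,0),\qquad s_\ell^*:=w_\ell^*+z_\ell^*=\max(w_\ell^*,0).$$

At this point and with $\epsilon=0$, formula (2.13) becomes

$$\Phi_\ell(x^*,y^*,\theta,t,0)=-t\,(y^*)^Tw_\ell^*-(d-ty^*)^T(\theta\circ w_\ell^*).\tag{3.1}$$

We begin with feasibility, reproving [6, Theorem 3.1].

**Theorem 3.1** *Suppose that $(x^k,y^k)\to(x^*,y^*)$ along a subsequence on which $Q_\ell^{\epsilon_k}(x^k,y^k)$ is bounded for each $\ell$. Then $(x^*,y^*,z_1^*,\dots,z_L^*)$ is feasible for (1.1).*

**Proof:** Pass to that subsequence. The constraints of (2.10) hold in the limit, and $z_\ell^*,s_\ell^*\ge0$, so it suffices to show $(y^*)^Ts_\ell^*\le0$. Choose $\theta\in\{0,1\}^m$ with $\theta\circ w_\ell^*=-z_\ell^*$. For every $t\le0$, (3.1) and Lemma 2.2 give

$$d^Tz_\ell^*-t\,(y^*)^Ts_\ell^*=\lim_{k\to\infty}\Phi_\ell(x^k,y^k,\theta,t,\epsilon_k)\le\sup_kQ_\ell^{\epsilon_k}(x^k,y^k)<\infty .$$

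Now let $t\to-\infty$. ∎

The next theorem contains [6, Theorem 3.2].

**Theorem 3.2** *Suppose that $(x^k,y^k)\to(x^*,y^*)$ along a subsequence on which $t_\ell^k$ is bounded for each $\ell$. Suppose also that the system $g(x,y)\le0$, $h(x,y)=0$, $y\ge0$ satisfies the MFCQ at $(x^*,y^*)$. Then $(x^*,y^*,z_1^*,\dots,z_L^*)$, with $y_\ell=y^*$ for all $\ell$, is an S-stationary point of (2.1).*

**Proof:** Pass to a further subsequence on which $(\theta_\ell^k,t_\ell^k)\to(\theta_\ell,t_\ell)\in K$ for every $\ell$. Since $\Phi_\ell$ is a polynomial, Lemma 2.2 shows that the values and gradients of $Q_\ell^{\epsilon_k}$ at $(x^k,y^k)$ converge. In particular, Theorem 3.1 gives feasibility, so $y^*\perp s_\ell^*$.

Since $K$ is fixed, the limit $(\theta_\ell,t_\ell)$ of the maximizers maximizes (3.1) over $K$. The function (3.1) is affine in $\theta$, and $d-t_\ell y^*>0$. Hence

$$z_\ell^*[i]>0\ \Rightarrow\ \theta_\ell[i]=1,\qquad s_\ell^*[i]>0\ \Rightarrow\ \theta_\ell[i]=0,\tag{3.2}$$

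and so $(e-\theta_\ell)\circ w_\ell^*=s_\ell^*$. Put

$$\gamma_\ell:=p_\ell\big(\theta_\ell\circ d+t_\ell(e-\theta_\ell)\circ y^*\big).$$

Differentiating (2.13) with $\epsilon=0$, we find

$$\lim_{k\to\infty}p_\ell\nabla Q_\ell^{\epsilon_k}(x^k,y^k)=p_\ell\nabla_{(x,y)}\Phi_\ell(x^*,y^*,\theta_\ell,t_\ell,0)=-\begin{pmatrix}N_\ell^T\gamma_\ell\\ M_\ell^T\gamma_\ell+p_\ell t_\ell s_\ell^*\end{pmatrix}.\tag{3.3}$$

The multipliers $(\lambda^k,\mu^k,c^k)$ of $(x^k,y^k)$ are bounded. Otherwise, divide them and (2.11) by their norm, and take a limit along a suitable subsequence. The first two terms of (2.11) vanish and (2.12) persists, which contradicts the MFCQ. We may therefore assume $(\lambda^k,\mu^k,c^k)\to(\lambda,\mu,c)$. The limit satisfies (2.12) at $(x^*,y^*)$, which includes (2.4). Define

$$\alpha_\ell:=p_\ell(e-\theta_\ell)\circ(d-t_\ell y^*),\qquad \beta_\ell:=\frac cL+p_\ell t_\ell s_\ell^*,\qquad \nu_\ell:=\beta_\ell+M_\ell^T\gamma_\ell .$$

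Then (2.3) holds identically and, by (3.3), the limit of (2.11) is (2.2). The remaining conditions follow from (3.2), $0\le c\perp y^*$ and $y^*\perp s_\ell^*$:

- We have $\alpha_\ell\ge0$. If $z_\ell^*[i]>0$, then $\theta_\ell[i]=1$, so $\alpha_\ell[i]=0$.
- If $y^*[i]>0$, then $c[i]=s_\ell^*[i]=0$, so $\beta_\ell[i]=0$.
- If $s_\ell^*[i]>0$, then $\theta_\ell[i]=y^*[i]=0$, so $\gamma_\ell[i]=0$.
- If $y^*[i]=s_\ell^*[i]=0$, then $\beta_\ell[i]=c[i]/L\ge0$ and $\gamma_\ell[i]=p_\ell\theta_\ell[i]d[i]\ge0$.

These are (2.5)–(2.8). ∎

The following two remarks are not used in the proof. In both examples $L=1$, $d=e$, and $g$ and $h$ are absent, so the MFCQ holds.

**Remark 3.1** Written out at the solution $(u,t)$ of (2.9), Lemma 2.2 gives

$$\nabla_yQ_\ell^\epsilon=-M_\ell^T(u+ty)-tw_\ell+t\,\theta\circ(w_\ell+\epsilon u).$$

The last term comes from the dependence of the constraints of (2.9) on $y$, and it is missing from formula (2.14) of [6]. Stationarity for (2.10) must be understood with the true gradient, as it is here.

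To see this, take $m=2$, $w_1\equiv(1,-1)^T$, $f=y[2]-y[1]$ and $y=(3\epsilon,1)^T$ with $0<\epsilon<1/2$. The solution of (2.9) is $u=(0,2)^T$, $t=-1$, and $\nabla_yQ_1^\epsilon=(1,-2\epsilon)^T$. The shorter formula gives $(1,-1)^T$ and would declare these points stationary. Their limit $y^*=(0,1)^T$ is not S-stationary, because (2.2) and (2.3) force $\beta_1[2]=1$, contrary to (2.6).

**Remark 3.2** The assumption on $t_\ell^k$ cannot simply be dropped. Take $n=m=1$, $w_1=x$ and $f=-x-y$. For $x,y>0$, the solution of (2.9) is $u=0$, $t=-xy/\epsilon$, and $Q_1^\epsilon=(xy)^2/(2\epsilon)$. The points $x=y=\epsilon^{1/3}$ are stationary for (2.10), with $Q_1^\epsilon\to0$ and $t=-\epsilon^{-1/3}\to-\infty$ as $\epsilon\to0$. At their limit, the origin, (2.2) forces $\gamma_1=-1$, contrary to (2.8).

## 4 Conclusions

We have reproved the Lin–Fukushima convergence theorem for problem (1.1), assuming only the MFCQ at the accumulation point and boundedness of the scalars $t_\ell^k$ along a subsequence converging to it. After the substitution $u=\theta\circ(d-ty)$, differentiability, feasibility and the signs of the multipliers all follow from the maximization of one polynomial per scenario over a fixed box.
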